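\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{mydef}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\spn}{span}

\begin{document}
\title{Risk Analysis of Nearest Feature Subspace Classifiers:\\ A Cover--Hart Theorem for Lines, Planes and Flats}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The nearest feature subspace classifier (NFS) assigns a point to the class containing $d+1$ training points whose affine span is closest. For $d=0,1,2$ it is the nearest neighbor, nearest feature line and nearest feature plane rule. We find its exact limiting risk for arbitrarily overlapping classes on a curved manifold of dimension $m\ge2$. Almost surely, the risk converges to that of guessing class $k$ with probability proportional to $\bbP(Y=k\mid X)^\theta$, where
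\[
\theta=1+\frac{m}{2m-1}+\frac{m}{3m-2}+\dots+\frac{m}{(d+1)m-d}.
\]
This holds for all $m\ge2$ when $d\le2$, and for every $d$ when $m$ exceeds an explicit polynomial in $d$. So, unless the nearest neighbor rule is already optimal, lines strictly beat points and planes strictly beat lines, although none of these rules takes a vote. With a curvature cap on the candidate subspaces the formula holds for all $m\ge2$ and all $d$, and it leads to a strongly consistent classifier.

\medskip
\noindent\textbf{Keywords:} Nearest Subspace, Nearest Feature Line, Limiting Risk, Consistency
\end{abstract}

\section{Introduction}
A classifier uses labeled examples $(x_1,y_1),\dots,(x_n,y_n)$ to predict the label $Y\in\{1,\dots,K\}$ of a new observation $X$. The nearest neighbor rule copies the label of the closest example. Subspace methods rest on the belief that one does better by measuring the distance to a subspace built from the examples of a class, because the subspace fills the gaps between them.

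The nearest subspace classifier fits one subspace to each class~\cite{oja}. Wang~\cite{wang} proved its strong consistency under a parametric model in which each class is spread around one subspace, and pointed out how little theory supports subspace classifiers. When the classes are curved, many subspaces per class are needed. The simplest choice takes all $d$-dimensional flats spanned by training points of the class. We call this rule the nearest feature subspace classifier (NFS). It is the nearest feature line of Li and Lu~\cite{lilu} for $d=1$ and the nearest feature plane of Chien and Wu~\cite{chien} for $d=2$; see~\cite{liao} for general $d$.

To compare these rules, let $R(f)=\bbP(f(X)\ne Y)$ be the risk, $\eta_k(x)=\bbP(Y=k\mid X=x)$, and $R^*=1-\bbE\max_k\eta_k(X)$ the Bayes risk. For $\theta\ge1$ define
\begin{equation}\label{eq:Rtheta}
q_k=\frac{\eta_k^\theta}{\sum_l\eta_l^\theta},\qquad R_\theta=1-\bbE\sum_{k=1}^K q_k(X)\eta_k(X).
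\end{equation}
The theorem of Cover and Hart~\cite{cover}, extended to all distributions on $\R^D$ by Stone~\cite{stone}, says that the expected risk of the nearest neighbor rule tends to $R_1$. This can be almost $2R^*$.

To our knowledge, the corresponding limit on a curved manifold has not been found for any $d\ge1$. Arguments in favor of feature lines in special models were given in~\cite{zhou}. The closest idea is due to Du and Chen~\cite{du}, who argued that suitably pruned line segments amplify the ratio of the class densities. For a local sphere-fitting rule on manifolds, Li and Dunson~\cite{dunson} bound the limiting error by the mass of the region where the classes overlap. Belkin, Hsu and Mitra~\cite{belkin} bound the risk of an interpolating rule that averages the labels over a simplex. Distances to flats spanned by random points in a full-dimensional domain are studied in~\cite{planks}, and general Weibull limits for minima over tuples in~\cite{schulte}. The curved case has a different scale and a different mechanism.

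We prove that the risk of NFS converges almost surely to $R_\theta$, with an explicit $\theta$ that depends only on $d$ and the dimension of the manifold. It is at least the harmonic number $1+\frac12+\dots+\frac1{d+1}$. Thus the dimension of the subspace suppresses label noise, much as the number of neighbors does in a vote. Section~\ref{sec:alg} states the results, Section~\ref{sec:proof} proves them, and Section~\ref{sec:ex} gives examples.

\section{The NFS Algorithm and its Limiting Risk}\label{sec:alg}
Throughout, $M$ is a compact smooth $m$-dimensional manifold, possibly with boundary, embedded in a real Hilbert space $\cH$ such as $\R^D$. We assume $m\ge2$.

\subsection{The NFS Algorithm}
\begin{algorithm}[htbp]
\caption{Nearest Feature Subspace (NFS) Classification}
\begin{algorithmic}
\REQUIRE $\{(x_i,y_i)\}_{i=1}^n$, an integer $d\ge0$, and a test point $x$.
\ENSURE A label $\hat f_n(x)$.
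\FOR{$k=1$ \TO $K$}
\STATE $C_k=\{x_i:y_i=k\}$
\STATE $\Delta_k(x)=\min\{\dist(x,\aff S):S\subset C_k,\ |S|=d+1\}$
\ENDFOR
\STATE $\hat f_n(x)=\argmin_k\Delta_k(x)$
\end{algorithmic}
\end{algorithm}

An empty minimum is $\infty$, and ties go to the smallest label.

We also consider a variant. For a finite set $A$, let $\vol(A)$ be the volume of the parallelepiped spanned by the edges from one point of $A$ to the others, with $\vol(A)=1$ for a single point. Put
\[
\kappa(A)=\vol(A)\Big/\prod_{\{a,b\}\subset A,\ a\ne b}\|a-b\|.
\]
For three points this is half the Menger curvature. Given $\Lambda\in(1,\infty]$, call $S$ \emph{eligible} for $x$ if $\kappa(T\cup\{x\})\le\Lambda$ for all $T\subset S$. \emph{NFS with cap $\Lambda$} minimizes over eligible sets only. The plain algorithm has $\Lambda=\infty$.

\subsection{The Main Theorem}
Some curvature is necessary: in a flat disc, for instance, every feature plane contains every test point. We use a uniform version of the requirement that any $d+2$ points be affinely independent.

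\begin{mydef}
$M$ is \emph{$d$-curved} if there is $C_0<\infty$ such that, for all unit vectors $a,b\in\cH$ and every $A\subset M$ with $|A|\le d+2$, the function $z\mapsto\langle a,z\rangle\langle b,z\rangle$ agrees on $A$ with an affine function whose gradient has norm at most $C_0$.
\end{mydef}

Section~\ref{sec:ex} shows that every manifold of unit vectors is $1$-curved, and that polynomial and Gaussian feature maps make any manifold $d$-curved.

\begin{thm}\label{thm:main}
Suppose that the following assumptions hold.
\begin{enumerate}
\item[(1)] $(x_i,y_i)$, $i\ge1$, are i.i.d.\ copies of $(X,Y)$.
\item[(2)] $X$ has a bounded density $p$ with respect to volume on $M$.
\item[(3)] $M$ is $d$-curved.
\item[(4)] Either $d\le2$ or $m>32(d+1)^7$.
\end{enumerate}
Then the NFS classifier satisfies
\begin{equation}\label{eq:main}
R(\hat f_n)\to R_\theta\quad\text{a.s.},\qquad \theta=\sum_{j=1}^{d+1}\frac{m}{j(m-1)+1}.
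\end{equation}
\end{thm}

Nothing is assumed about the $\eta_k$ beyond measurability. A cap removes the last assumption.

\begin{thm}\label{thm:cap}
Assume (1)--(3). There is $\Lambda_0<\infty$, depending only on $M$ and $d$, such that \eqref{eq:main} holds for NFS with any finite cap $\Lambda>\Lambda_0$.
\end{thm}

\begin{cor}\label{cor}
(a) Unless $R_1=R^*$, the limit in \eqref{eq:main} is strictly decreasing in $d$. It always satisfies
\[
0\le R_\theta-R^*\le\frac{\log K}{\theta}\le\frac{\log K}{\log(d+2)}.
\]
(b) Assume (1), (2), and that $M$ is $d$-curved for every $d$. Train capped NFS on the first half of the sample, and choose $d,\Lambda\in\{2,\dots,n\}$ to minimize the error on the second half. The risk of the chosen classifier tends to $R^*$ almost surely.
\end{cor}

\subsection{Discussions}
\paragraph{The exponent.} Informally, the best flat does not pass through the $d+1$ nearest neighbors of $x$. Its vertices lie on a smooth curve through $x$, at very different distances, and the flat osculates that curve. The $j$th vertex must fall in a tube of length $r$ and width $r^j$, whose volume is $r^{j(m-1)+1}$. It is therefore found at distance about $(np\eta_k)^{-1/(j(m-1)+1)}$. The distance to the flat is the product of these distances, $(np\eta_k)^{-\theta/m}$, times a random factor. That factor has the same Weibull shape as the nearest neighbor distance. So increasing $d$ strengthens the dependence on $\eta_k$ and leaves the fluctuation unchanged. The main work is to show that no other arrangement of $d+1$ sample points does better.

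\paragraph{Scope.} We have not optimized the polynomial in (4). For the plain rule, however, the scale $n^{-\theta/m}$ cannot be right for all pairs $(m,d)$. If $d+1\ge\binom{m+l-1}{m}$, polynomial interpolation at the nearest neighbors gives a flat at distance $O_P(n^{-l/m})$, and for fixed $m$ and large $d$ one can take $l>\theta$.

\section{Proof of Theorems~\ref{thm:main} and~\ref{thm:cap}}\label{sec:proof}
We prove the two theorems together. So either $\Lambda=\infty$ and (4) holds, or $\Lambda_0<\Lambda<\infty$, with $\Lambda_0$ defined in Section~\ref{sec:limit}. Subsets of eligible sets are eligible.

\subsection{Notations}
Put
\[
s=d+1,\quad \alpha_j=j(m-1)+1,\quad r_j=n^{-1/\alpha_j},\quad \beta=\theta/m,\quad\sigma_n=r_s^{1/(s+3)}.
\]
Then $r_1\ll\dots\ll r_s\ll\sigma_n\to0$ and $r_1\cdots r_s=n^{-\beta}$. Positive constants $c,C$ may change from line to line. They never depend on $n$ or on the finite sets considered.

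Let $\delta_x(S)=\dist(x,\aff S)$ and $\delta_x(\emptyset)=1$, so that $\vol(A\cup\{z\})=\vol(A)\delta_z(A)$ for $z\notin A$. Since $M$ is bounded, repeated use of assumption (3) gives:
\begin{itemize}
\item[(P)] A product of at most $s+1$ affine functions, with bounded gradients and bounded values on $M$, agrees on any $s+1$ points of $M$ with an affine function with bounded gradient.
\end{itemize}

\begin{lemma}\label{lem:prod}
Uniformly over $x\in M$ and disjoint $S,T\subset M$ with $|S|+|T|\le s$,
\[
\delta_x(S\cup T)\ge c\,\delta_x(S)\delta_x(T),\qquad \delta_x(S)\ge c\prod_{z\in S}\|z-x\|.
\]
Also $c\le\kappa(A')\le C\kappa(A)$ whenever $\emptyset\ne A'\subset A\subset M$ and $|A|\le s+1$.
\end{lemma}
\begin{proof}
For nonempty $S$, $\delta_x(S)$ is the largest value at $x$ of an affine function that vanishes on $S$ and has gradient of norm at most $1$. Multiply the extremal functions for $S$ and $T$, and apply (P) on $S\cup T\cup\{x\}$. This gives the first inequality, and iteration gives the second. The second says that $\kappa(S\cup\{x\})\ge c\kappa(S)$, which gives the rest.
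\end{proof}

Until Section~\ref{sec:finish}, fix an interior point $x$ of $M$ and translate it to $0$. Let $E$ be the tangent space there and $\pi$ the orthogonal projection onto $E$. Let $U$ be the intersection of $M$ with a ball around $0$ of radius at most $1$, so small that $\pi|_U$ has a smooth inverse $\phi$ and $\|\pi(a-b)\|\ge\|a-b\|/2$ on $U$. Let $\nu$ be Lebesgue measure on $E$, transported to $U$ by $\phi$.

For $S\subset U\setminus\{0\}$ with $|S|=j\le s$, write $\delta(S)=\delta_0(S)$ and define
\begin{align*}
\ell(S)&=\log\frac{\delta(S)}{r_1r_2\cdots r_j}, & v(S)&=\log\frac{\vol(S\cup\{0\})}{r_1r_2^2\cdots r_j^j},\\
\zeta(S)&=\log\frac{\max_{z\in S}\|z\|}{r_j}, & \chi(S)&=\log\kappa(S\cup\{0\}),
\end{align*}
with $\ell(\emptyset)=\chi(\emptyset)=0$. List $S$ as $z_1,\dots,z_j$ by increasing norm. Put $S_i=\{z_1,\dots,z_i\}$, $\zeta_i=\zeta(S_i)$ and $\chi_i=\chi(S_i)$. Note that $\chi_0=\chi_1=0$. The \emph{irregularity} of $S$ is
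\[
u(S)=\max\{|\zeta_1|,\dots,|\zeta_j|,\chi_j\}\ge0.
\]

\subsection{Two Geometric Lemmas}
The first lemma says that if a flat is much closer to $0$ than the flats of its subsets, then its vertices span a small volume with $0$. The ordering in the proof is that of pivoted QR factorization~\cite{golub}.

\begin{lemma}\label{lem:pivot}
If $1\le|S|=j\le s$, there are sets $T_0\subset T_1\subset\dots\subset T_j=S$ with $|T_i|=i$ and
\begin{align}
\zeta(S)&\le\ell(S)-\ell(T_{j-1})+C,\label{eq:a}\\
v(S)&\le\zeta(S)+(j-1)\ell(S)-\sum_{i=0}^{j-2}\ell(T_i)+C.\label{eq:b}
\end{align}
\end{lemma}
\begin{proof}
Order $S$ as $a_1,\dots,a_j$, where $a_l$ maximizes the distance to $\spn(a_1,\dots,a_{l-1})$. Call this distance $H_l$. Then $H_1\ge\dots\ge H_j>0$, $H_1=\max_{z\in S}\|z\|$, and $\prod_lH_l=\vol(S\cup\{0\})$.

Gram--Schmidt gives $[a_1\cdots a_l]=Q\,\mathrm{diag}(H_1,\dots,H_l)B$, where $Q$ has orthonormal columns and $B$ is triangular with unit diagonal. By the choice of order, $|B_{ik}|\le1$, so $\|B^{-1}\|\le C$. Every affine combination of $a_1,\dots,a_l$ therefore has norm at least $cH_l$. With $T_{j-l}=S\setminus\{a_1,\dots,a_l\}$, Lemma~\ref{lem:prod} yields
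\[
H_l\le C\,\delta(S)/\delta(T_{j-l}).
\]
The case $l=1$ is \eqref{eq:a}. The product over $l\ge2$ gives \eqref{eq:b}, because $\prod_ir_i^i=r_j\prod_{i=0}^{j-2}(r_{i+1}\cdots r_j)$.
\end{proof}

The second lemma will show that small volumes are rare.

\begin{lemma}\label{lem:tube}
Let $|S|=j$ and $\kappa=\kappa(S\cup\{0\})$.
\begin{enumerate}
\item[(i)] If $1\le j\le s$, then $S\cup\{0\}$ lies on a curve $\Gamma(t)=\sum_{l=1}^jt^l\Gamma_l$ with $\|\Gamma_l\|\le C\kappa$ and $\langle e,\Gamma(t)\rangle=t$ for some unit vector $e\in E$.
\item[(ii)] If $0\le j<s$, then for all $Z,H>0$,
\[
\nu\{z\in U:\|z\|\le Z,\ \dist(z,\spn S)\le H\}\le C\kappa ZH^{m-1}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
The case $j=0$ is clear, so let $j\ge1$. For small $c$, a uniformly random unit vector $e\in E$ satisfies $|\langle e,a-b\rangle|\ge c\|a-b\|$ for all $a,b\in S\cup\{0\}$ with positive probability. Fix such an $e$ and write $t(z)=\langle e,z\rangle$. Let $\Gamma$ be the polynomial of degree at most $j$ with $\Gamma(t(a))=a$ on $S\cup\{0\}$. Uniqueness of interpolation gives $\langle e,\Gamma(t)\rangle=t$.

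The matrix $\mathbf\Gamma=[\Gamma_1\cdots\Gamma_j]$ has range $\spn S$. By the Vandermonde formula, the product of its singular values is
\[
\vol(S\cup\{0\})\Big/\prod_{\{a,b\}\subset S\cup\{0\},\ a\ne b}|t(a)-t(b)|\le C\kappa.
\]
For $1\le l\le j$, (P) gives a vector $g_l$ with $\|g_l\|\le C$ and $\langle g_l,a\rangle=t(a)^l$ on $S\cup\{0\}$. Again by uniqueness, $\langle g_l,\Gamma(t)\rangle=t^l$, that is, $\langle g_l,\mathbf\Gamma\xi\rangle=\xi_l$ for all $\xi\in\R^j$. So every singular value is at least $c$, and hence at most $C\kappa$. This proves (i).

For (ii), let $z=\mathbf\Gamma\xi+z'\in U$ with $\|z'\|\le H$. Since $j+2\le s+1$, we can choose $g_l$ so that also $\langle g_l,z\rangle=t(z)^l$. Then $|\xi_l-t(z)^l|\le CH$. All such $z$ with a given value of $t(z)$ thus lie within $H$ of one translate of the ellipsoid $\{\mathbf\Gamma\xi:\|\xi\|\le CH\}$. By the bounds on the singular values, $C\kappa$ balls of radius $H$ cover this ellipsoid. The projection of the slice to $E$ therefore has $(m-1)$-volume at most $C\kappa H^{m-1}$. Integrate over $|t|\le Z$.
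\end{proof}

\subsection{Close Flats Are Regular}
\begin{lemma}\label{lem:reg}
Consider a Poisson process on $U$ with intensity at most $\bar\rho n\nu$, where $\bar\rho$ is a constant. For every $\gamma>0$ there is $C_\gamma$ such that, for all large $n$, with probability at least $1-\gamma$ every nonempty eligible set $S$ of at most $s$ points of the process satisfies
\begin{equation}\label{eq:reg}
u(S)\le15s^6\,\ell(S)+C_\gamma.
\end{equation}
\end{lemma}
\begin{proof}
Let $\varepsilon=1/(16s^6)$.

\emph{Step 1: counting.} For $|S|=j$, put $h_i=\log(\dist(z_i,\spn S_{i-1})/r_i^i)$, so that $v(S)=\sum_ih_i$. Put
\[
N(S)=(m-1)v(S)+\sum_{i=1}^j(\zeta_i+\chi_{i-1}).
\]
Group the sets $S$ by the integer parts of the $3j$ numbers $\zeta_i,\chi_{i-1},h_i$. Apply the Mecke formula and integrate out $z_j,\dots,z_1$ in turn by Lemma~\ref{lem:tube}(ii). Since $nr_i^{\alpha_i}=1$, the expected number of sets in the group of $S$ is at most $Ce^{N(S)}$.

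Suppose that $N(S)<-\varepsilon u(S)-C_1$ with $C_1\ge2$, and let $a=\lfloor-N(S)\rfloor$. Then $u(S)\le Ca$, so $|\zeta_i|,|\chi_i|\le Ca$ by Lemma~\ref{lem:prod}. With $z_0=0$ we have
\[
\dist(z_i,\spn S_{i-1})=e^{\chi_i-\chi_{i-1}}\prod_{l=0}^{i-1}\|z_i-z_l\|,
\]
so $h_i\le Ca$. The definition of $N$ gives $\sum_ih_i\ge-Ca$, and therefore $|h_i|\le Ca$. The expected number of such sets is thus at most $C\sum_{a\ge C_1-1}a^{3s}e^{-a}$, which is below $\gamma/2$ for large $C_1$.

The expected number of pairs of points at distance below $n^{-3/m}$, with $0$ counted as a point, is $O(1/n)$. So with probability at least $1-\gamma$ there is no such pair, and
\begin{equation}\label{eq:N}
N(S)\ge-\varepsilon u(S)-C_1\qquad(1\le|S|\le s).
\end{equation}
The rest of the proof is deterministic on this event, and constants may depend on $C_1$.

\emph{Step 2: a lower bound on volumes.} Every eligible $S$ satisfies
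\begin{equation}\label{eq:star}
v(S)\ge-|\ell(S)|-\varepsilon u(S)-C.
\end{equation}
If $m>32s^7$, use $\sum_i(\zeta_i+\chi_{i-1})\le(2s-1)u(S)+C$ in \eqref{eq:N}, together with $2s/(m-1)\le\varepsilon$. In the other cases it suffices to show that
\[
\sum_i(\zeta_i+\chi_{i-1})\le\ell(S)+C.
\]
Lemma~\ref{lem:prod} gives $\sum_i\zeta_i\le\ell(S)+C$, which settles the cases $\Lambda<\infty$ and $j\le2$. If $j=3$, then $\zeta_1+\zeta_2+\chi_2=\ell(S_2)$ by the definitions, and $\ell(S_2)+\zeta_3\le\ell(S)+C$ by Lemma~\ref{lem:prod}.

\emph{Step 3: a criterion for regularity.} Let $s\ge2$, $A\ge0$, and $T_1\subset\dots\subset T_j=S$ with $|T_i|=i$. We claim that
\begin{equation}\label{eq:crit}
v(S)\le A\ \text{ and }\ \max_i|\zeta(T_i)|\le A\quad\Longrightarrow\quad u(S)\le5s^4A+C.
\end{equation}
Note that
\[
\log\frac{r_i}{r_{i-1}}=\frac{(m-1)\log n}{\alpha_i\alpha_{i-1}}\ge\frac{\log n}{s^2m}.
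\]
If $2A+1\le(\log n)/(s^2m)$, the largest norm at least doubles from $T_{i-1}$ to $T_i$. Then $T_i=S_i$, and $\|z_i-z_l\|\ge\|z_i\|/2$ for $0\le l<i$. Hence $|\zeta_i|\le A$ and
\[
\chi_j\le v(S)-\sum_ii\zeta_i+C\le\Big(1+\frac{s(s+1)}2\Big)A+C.
\]
Otherwise $(\log n)/m<s^2(2A+1)$. All distances are at least $n^{-3/m}$ and all norms are at most $1$, so
\[
u(S)\le\frac{s(s+1)}2\cdot\frac{3\log n}m\le5s^4A+C.
\]
This proves \eqref{eq:crit} in both cases.

\emph{Step 4: induction on $j=|S|$.} For $j=1$ we have $N=m\ell$ and $u=|\ell|$. So \eqref{eq:N} gives $\ell\ge-C_1$, and \eqref{eq:reg} follows.

Let $j\ge2$, and assume \eqref{eq:reg} for all smaller nonempty eligible sets $T$. Since $u\ge0$, they satisfy $\ell(T)\ge-C$. By \eqref{eq:star} they also satisfy $v(T)\ge-2\ell(T)-C$. Lemma~\ref{lem:pivot}, applied to $T$, now gives
\[
-(|T|+1)\ell(T)-C\le\zeta(T)\le\ell(T)+C,
\]
and hence
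\begin{equation}\label{eq:small}
|\zeta(T)|\le s\,\ell(T)+C.
\end{equation}

Next apply Lemma~\ref{lem:pivot} to $S$. Write $\ell,u,v$ for the values at $S$, and put $J=(s+1)|\ell|+\varepsilon u$. By \eqref{eq:a}, \eqref{eq:b} and \eqref{eq:star},
\begin{equation}\label{eq:sum}
-C\le\sum_{i<j}\ell(T_i)\le j\ell-v+C\le j\ell+|\ell|+\varepsilon u+C.
\end{equation}
Thus $v\le J+C$, and $\ell(T_i)\le J+C$ for $i<j$. By \eqref{eq:small}, $|\zeta(T_i)|\le sJ+C$ for $i<j$. The same bound holds for $i=j$, by \eqref{eq:star} and
\[
v-(j-1)\ell-C\le\zeta(S)\le\ell+C.
\]
Now \eqref{eq:crit} gives $u\le5s^5J+C$. Since $5s^5\varepsilon\le1/2$, we obtain
\[
u\le10s^5(s+1)|\ell|+C\le15s^6|\ell|+C.
\]
Substituting this in \eqref{eq:sum} gives $j\ell+\frac{31}{16}|\ell|\ge-C$. As $j\ge2$, it follows that $\ell\ge-C$. So $|\ell|\le\ell+C$, and \eqref{eq:reg} holds for $S$.
\end{proof}

\subsection{The Distance to the Nearest Flat}\label{sec:limit}
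The regular sets form a tree of nested Poisson processes with power-law intensities, like the cascades of Ruelle~\cite{ruelle}. The related question of how many random points a smooth curve can visit is studied in~\cite{dots}.

\begin{prop}\label{prop}
There is $b\in(0,\infty)$ with the following property. Let $\rho\ge0$ be bounded, with a Lebesgue point at $0$. Take a Poisson process of intensity $n\rho\,\nu$ on $M\cap B(0,\sigma_n)$, and let $\Delta$ be the minimum of $\delta(S)$ over its eligible sets of $s$ points. Then for every $t>0$,
\[
\bbP(n^\beta\Delta\ge t)\to\exp\big(-b\,\rho(0)^\theta t^m\big).
\]
\end{prop}
\begin{proof}
\emph{Step 1: coordinates.} For a sequence $z_1,\dots,z_j$ in $U$, put $t_1=\|\pi z_1\|$ and $e=\pi z_1/t_1$. Let $e^\perp$ be the orthogonal complement of $e$ in $E$. For $i\ge2$, define $t_i\in\R$ and $w_i\in e^\perp$ by
\begin{equation}\label{eq:coord}
\pi z_i=t_ie+\sum_{l=2}^iw_l\,\omega_l(t_i),\qquad\omega_l(t)=t(t-t_1)\cdots(t-t_{l-1}).
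\end{equation}
This is possible when the $t_i$ are distinct and nonzero. Put $\tau_i=t_i/r_i$. Call the sequence an \emph{$L$-chain} if $1/L\le|\tau_i|\le L$ and $\|w_i\|\le L$ for all $i$.

For every $a$ there is $L$ such that, for large $n$, each set of $s$ points with $u(S)\le a$ is an $L$-chain when listed by increasing norm. Indeed, the curve $\pi\Gamma$ from Lemma~\ref{lem:tube}(i) has bounded coefficients and speed at least $1$. The points of $S$ have parameters $o(1)$ on it, and $\pi z_1$ makes an angle $o(1)$ with its tangent line at $0$. Near $0$ the curve is therefore a graph $t\mapsto te+y(t)$, $y(t)\in e^\perp$, with bounded derivatives up to order $s$. The $w_i$ are the divided differences $y[0,t_1,\dots,t_i]$, so they are bounded. Also $|t_i|$ is comparable to $\|z_i\|$.

Together with Lemma~\ref{lem:reg}, this proves:
\begin{itemize}
\item[(T)] For all $t,\gamma>0$ there is $L$ such that, for large $n$, with probability at least $1-\gamma$ every eligible set of $s$ points with $\delta(S)\le tn^{-\beta}$ is an $L$-chain.
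\end{itemize}

\emph{Step 2: the value of a chain.} Let $\psi(t)=\phi(te+\sum_{l=2}^sw_lt^l)$. Put $G_0=1$ and
\[
G_j(e,w)=\Big\|\frac{\psi'(0)}{1!}\wedge\dots\wedge\frac{\psi^{(j)}(0)}{j!}\Big\|.
\]
Fix the coordinates $(e,\tau,w)$ of a chain $S$ of length $s$, and let $n\to\infty$. The set $S\cup\{0\}$ lies on the curve $\phi(te+\sum_lw_l\omega_l(t))$, which converges smoothly to $\psi$ near $0$. By Newton's interpolation formula, the volume of any $j+1$ of these points is the product of the absolute differences of their parameters, times the norm of the wedge of the divided differences of orders $1,\dots,j$. Since $\|\psi'(0)\|=1$, we get $\kappa(A)\to G_j$ for each $A\subset S\cup\{0\}$ with $|A|=j+1$. Lemma~\ref{lem:prod} then shows that $G_j\ge c$ for all $(e,w)$. Moreover
\begin{equation}\label{eq:value}
n^\beta\delta(S)=n^\beta\,\frac{\kappa(S\cup\{0\})}{\kappa(S)}\prod_i\|z_i\|\ \longrightarrow\ \frac{G_s}{G_{s-1}}\prod_i|\tau_i|.
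\end{equation}

The chain is eventually eligible if $\max_jG_j<\Lambda$, and eventually ineligible if $\max_jG_j>\Lambda$. Equality occurs only on a null set. To see this, note that $G_1=1<\Lambda$, and that for $j\ge2$ the vector $\psi^{(j)}(0)/j!$ is $w_j$ plus a function of $e,w_2,\dots,w_{j-1}$. So $G_j^2$ is a quadratic polynomial in $w_j$. If it were constant, some nonzero $y\in e^\perp$ would equal $\sum_{l\le i}a_l\psi^{(l)}(0)/l!$ with $2\le i<j$ and $a_i\ne0$. Replacing $w_i$ by $w_i-y/a_i$ would then give $G_i=0$, which is impossible.

Define $\Lambda_0$ as the supremum of $\max_{j\le s}G_j(e,0)$ over all base points $x$ and directions $e$. It is finite by compactness. If $\Lambda>\Lambda_0$, then $\max_jG_j<\Lambda$ for all small $w$.

\emph{Step 3: the tree of chains.} Suppose that $\rho$ is a constant $\lambda>0$. The $L$-chains of the process form a tree under extension. Define a limit tree of depth $s$ as follows. The children $(\tau_1,e)$ of the root form a Poisson process of intensity $\lambda\tau_1^{m-1}d\tau_1\,de$, where $\tau_1>0$ and $de$ is surface measure on the unit sphere of $E$. For $i\ge2$, independently for each node of level $i-1$, its children $(\tau_i,w_i)\in\R\times e^\perp$ form a Poisson process of intensity $\lambda|\tau_i|^{\alpha_i-1}d\tau_i\,dw_i$. Restricting the coordinates as for an $L$-chain leaves an almost surely finite tree.

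We claim that the tree of $L$-chains, recorded by its coordinates, can be coupled to equal this finite tree with probability tending to $1$. At level $1$ this is the polar coordinate formula. Points of level $i$ lie in the shell $r_i/L\le\|\pi z\|\le2Lr_i$. For large $n$ these shells are disjoint, so the process in shell $i$ is independent of the earlier levels. By \eqref{eq:coord}, the children of a given node have intensity
\[
\lambda nr_i|\omega_i(r_i\tau)|^{m-1}d\tau\,dw=(1+o(1))\,\lambda|\tau|^{\alpha_i-1}d\tau\,dw,
\]
uniformly on the allowed range.

It remains to check that distinct nodes of level $i-1$ draw their children from disjoint regions for large $n$. If their first points differ, then almost surely $e\ne\pm e'$ in the limit tree, and the regions lie in cones of angle $o(1)$ around different lines. Otherwise the nodes first differ at a level $l\ge2$, and almost surely $w_l\ne w_l'$. A common point of the two regions would then have a coordinate $t$ with $|t|\asymp r_i$ and
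\[
0=(w_l-w'_l)\,\omega_l(t)+O(|t|^{l+1}).
\]
This is impossible for large $n$, since $\omega_l(t)\sim t^l$. The claim follows by induction on $i$.

\emph{Step 4: the minimum.} Give a leaf of the limit tree the limiting value in \eqref{eq:value} if $\max_jG_j<\Lambda$, and the value $\infty$ otherwise. Let $W$ be the infimum over all leaves, and $W_L$ the minimum over the restricted tree. Then $W_L\downarrow W$ as $L\to\infty$. By Steps 2 and 3, the minimum of $n^\beta\delta(S)$ over eligible $L$-chains of length $s$ converges in distribution to $W_L$. With (T), this gives
\begin{equation}\label{eq:sandwich}
\bbP(W<t)\le\liminf_n\bbP(n^\beta\Delta<t)\le\limsup_n\bbP(n^\beta\Delta<t)\le\bbP(W\le t).
\end{equation}

Take $\lambda=1$. We can write $W=\inf\tau_1V$ over the children of the root, where $V$ is determined by $e$ and the subtree of the child. The marks $V$ are independent, and their law depends on $e$ but not on $\tau_1$. By the marking theorem for Poisson processes,
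\[
\bbP(W\ge t)=\exp(-bt^m),\qquad b=\frac1m\int\bbE[V^{-m}\mid e]\,de.
\]
We have $b>0$, because $V<\infty$ with positive probability by the end of Step 2. Lemma~\ref{lem:reg} bounds $\ell(S)$ from below with probability at least $1/2$. So \eqref{eq:sandwich} gives $\bbP(W<t)\le1/2$ for small $t$, and $b<\infty$.

For general $\lambda$, the substitution $\tau_i\mapsto\lambda^{1/\alpha_i}\tau_i$ produces the tree with $\lambda=1$ and multiplies $W$ by $\lambda^\beta$. Hence $\bbP(W\ge t)=\exp(-b\lambda^\theta t^m)$. By \eqref{eq:sandwich}, the proposition holds for constant $\rho>0$. It is trivial for $\rho\equiv0$.

\emph{Step 5: general $\rho$.} Obtain the processes for $\rho$ and for the constant $\rho(0)$ by thinning one process of intensity $\bar\rho n\nu$, using the same uniform marks. By (T) for the large process, it suffices to show that, for each $L$, the two thinnings agree on all points of its $L$-chains with probability tending to $1$.

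Consider the mean measure of $\pi z_i/r_i$, summed over $L$-chains of length $i$. It is rotation invariant in $E$, because the definition of a chain is. The coordinates have bounded intensity on a bounded set, and $\|\pi z_i\|/r_i$ has derivative $\pm1+o(1)$ in $\tau_i$. So the radial part of this measure has a bounded density on $[1/L,2L]$, and the measure itself has a bounded density. The expected number of disagreements at level $i$ is therefore at most
\[
Cr_i^{-m}\int_{\|\pi z\|\le2Lr_i}|\rho(z)-\rho(0)|\,d\nu(z),
\]
which tends to $0$ at a Lebesgue point.
\end{proof}

\subsection{Proof of the Theorems and the Corollary}\label{sec:finish}
\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:cap}]
Let $\mu$ be the law of $X$. Let $\Delta_k'(x)$ be the version of $\Delta_k(x)$ that uses only sample points in $B(x,\sigma_n)$. Let $I_{n,k}(x)$ indicate that both of the following hold:
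\begin{enumerate}
\item[(i)] $\Delta'_k(x)\le n^{-\beta}/\sigma_n$, and $\Delta'_k(x)<\Delta'_l(x)$ for all $l\ne k$;
\item[(ii)] every eligible set $T$ of fewer than $s$ sample points in $B(x,\sigma_n)$ has $\delta_x(T)\ge\sigma_nr_1\cdots r_{s-1}$.
\end{enumerate}
Suppose that (ii) holds, and that an eligible set $S$ of $s$ points is not contained in $B(x,\sigma_n)$. Split it into its parts inside and outside the ball. By Lemma~\ref{lem:prod},
\[
\delta_x(S)\ge c\,\sigma_n^{s+1}r_1\cdots r_{s-1}=c\,n^{-\beta}/\sigma_n^2.
\]
So for all large $n$, uniformly in $x$,
\begin{equation}\label{eq:local}
I_{n,k}(x)=1\quad\Longrightarrow\quad\hat f_n(x)=k.
\end{equation}

First let the sample size be Poisson with mean $n$, so that the classes are independent Poisson processes. For $\mu$-almost every $x$, the point $x$ is interior, has $p(x)>0$, and is a Lebesgue point of every $p\eta_k$. The ratio of $\nu$ to volume on $M$ tends to $1$ at $x$. By Proposition~\ref{prop}, the variables $(n^\beta\Delta'_k(x))^m$ converge in distribution to independent exponential variables with rates $b(x)(p(x)\eta_k(x))^\theta$, where rate $0$ means the value $\infty$. The $k$th of these is the smallest with probability $q_k(x)$. By Lemma~\ref{lem:reg}, (ii) has probability tending to $1$. Hence $\bbE I_{n,k}(x)\to q_k(x)$.

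Fix a measurable $g:M\to[0,1]$ and put $F_n=\int I_{n,k}\,g\,d\mu$. Then $\bbE F_n\to\int q_kg\,d\mu$. Partition $M$ into the Voronoi cells of a maximal $\sigma_n$-separated set. Each cell has mass at most $C\sigma_n^m$ and lies within $2\sigma_n$ of at most $C$ others. So the cells split into a bounded number of families, in each of which their $\sigma_n$-neighborhoods are disjoint. Within a family, the contributions to $F_n$ are independent, and the squares of their ranges sum to at most $C\sigma_n^m$. Hoeffding's inequality gives
\[
\bbP(|F_n-\bbE F_n|>a)\le C\exp(-ca^2\sigma_n^{-m}).
\]
Conditioning the sample size to equal $n$ multiplies this bound by at most $C\sqrt n$. The result is summable, because $\sigma_n$ is a negative power of $n$. By the Borel--Cantelli lemma, $F_n\to\int q_kg\,d\mu$ almost surely for the original sample.

Take $g=1-\eta_k$, sum over $k$ and use \eqref{eq:local}. This gives $\liminf R(\hat f_n)\ge R_\theta$. Taking $g=\eta_k$ gives $\liminf(1-R(\hat f_n))\ge1-R_\theta$.
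\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
(a) Fix $x$ and omit the classes with $\eta_k=0$. The derivative of $\sum_kq_k\eta_k$ in $\theta$ is the covariance of $\eta_k$ and $\log\eta_k$ under $q$. It is positive unless the remaining $\eta_k$ are all equal, which happens exactly when $\sum_k\eta_k^2=\max_k\eta_k$. This proves the strict decrease. Next let $\eta_*=\max_k\eta_k$. Then
\[
\sum_kq_k(\eta_*-\eta_k)\le\sum_kq_k\log\frac{\eta_*}{\eta_k}\le\frac1\theta\sum_kq_k\log\frac1{q_k}\le\frac{\log K}\theta.
\]
Finally $\theta\ge\sum_{j=1}^{d+1}1/j\ge\log(d+2)$.

(b) This is the standard holdout argument~\cite{dgl}. By Hoeffding's inequality and the Borel--Cantelli lemma, the largest difference between holdout error and risk among the at most $n^2$ candidates tends to $0$ almost surely. For each fixed $d\ge2$, a fixed integer cap above $\Lambda_0$ is eventually a candidate. By Theorem~\ref{thm:cap} and (a), the upper limit of the chosen risk is at most $R^*+\log K/\log(d+2)$. Let $d\to\infty$.
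\end{proof}

\section{Examples}\label{sec:ex}
\subsection{Data}
\paragraph{Normalized data.} Every $M$ contained in the unit sphere is $1$-curved. So the formula for the nearest feature line applies to normalized data with no further geometric condition. The argument is the circumradius estimate for linear interpolation (compare~\cite{kobayashi}).

Three distinct points $z_0,z_1,z_2$ of $M$ lie on a circle of radius at most $1$. Let $z_0$ be opposite the longest side, of length $l$. By the law of sines, the angle $\vartheta$ at $z_0$ has $\sin\vartheta\ge l/2$. Work in the plane of the triangle. Let $y$ be the gradient of the affine interpolant of $\langle a,z\rangle\langle b,z\rangle$, minus the gradient of this quadratic at $z_0$. Then $|\langle y,z_i-z_0\rangle|\le\|z_i-z_0\|^2$ for $i=1,2$. Hence $\|y\|\le2l/\sin\vartheta\le4$, and $C_0=6$ works.

\paragraph{Feature maps.} Let $M_0\subset\R^D$ be any compact smooth manifold, for instance a ball. Let $\Phi(y)$ be either the vector of all monomials of degrees $1$ to $d+1$, with any nonzero weights, or the Gaussian feature vector $(e^{-\|y\|^2/2}y^\alpha/\sqrt{\alpha!})_\alpha\in\ell^2$. Then $M=\Phi(M_0)$ is $d$-curved.

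To see this, put $G=1$ or $G=e^{-\|y\|^2/2}$, respectively. For every polynomial $P$ of degree at most $d+1$, the function $GP$ is an affine function of $\Phi$, with gradient controlled by the coefficients of $P$. In particular $y$ is a smooth function of $\Phi(y)$, so $\Phi$ is an embedding. The function $F=\langle a,\Phi\rangle\langle b,\Phi\rangle/G$ has derivatives bounded on a ball containing $M_0$, uniformly in the unit vectors $a,b$. Given $d+2$ points, one of which is $y_0$, write
\[
F(y)=F(y_0)+\sum_i(y-y_0)_iF_i(y),\qquad F_i(y)=\int_0^1\partial_iF(y_0+t(y-y_0))\,dt.
\]
Interpolate each $F_i$ at the remaining points by induction. As in Kergin interpolation~\cite{kergin}, this gives a polynomial $P$ of degree at most $d+1$, with bounded coefficients, that agrees with $F$ at all the points. Then $GP$ is the required affine function.

With small weights on the nonlinear monomials, this shows that an arbitrarily slight bending into extra coordinates makes any manifold $d$-curved. With the Gaussian map, Corollary~\ref{cor}(b) applies to every distribution on $\R^m$, $m\ge2$, with bounded density and bounded support.

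\subsection{Results}
Take two classes whose labels are flipped independently with probability $\epsilon<1/2$. Then $R^*=\epsilon$, and \eqref{eq:Rtheta} becomes
\[
R_\theta=\epsilon+\frac{1-2\epsilon}{1+((1-\epsilon)/\epsilon)^\theta}.
\]
As $\epsilon\to0$, the ratio $R_\theta/R^*$ tends to $2$ for $d=0$ and to $1$ for every $d\ge1$. So lines already remove the Cover--Hart factor of two. Table~\ref{tab} evaluates the formula; its entries are limits and do not come from simulation.

\begin{table}[htbp]
\centering
\caption{Limiting risk (\%) when the Bayes risk is $\epsilon=5\%$}\label{tab}
\begin{tabular}{|c|c|c|c|}
\hline
 & nearest neighbor & nearest line & nearest plane\\
\hline
$m=2$ & 9.50 & 5.66 & 5.15\\
$m=10$ & 9.50 & 5.99 & 5.35\\
$m\to\infty$ & 9.50 & 6.07 & 5.41\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}
On a curved manifold, in the ranges covered by Theorems~\ref{thm:main} and~\ref{thm:cap}, classifying by the nearest $d$-flat acts in the limit like sampling from the posterior raised to the power $\theta$. The Cover--Hart formula is the case $d=0$. Each further dimension adds one term to $\theta$, and since the series diverges, the capped rule approaches the Bayes risk.

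Three questions remain open. We do not know the limiting risk of the plain rule when $d\ge3$ and $m\le32(d+1)^7$. We have no rate of convergence, and since the scales $r_j$ separate slowly when $m$ or $d$ is large, the limit may then require very large samples. Finally, the data are assumed to lie exactly on $M$, and it would be useful to know how much noise off the manifold the advantage can survive.

\end{document}
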